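# Rank-transformed subsampling: Short proofs of first-order unbiasedness and validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-transformed subsampling, introduced by Guo and Shah, calibrates an aggregate of exchangeable test statistics. Their main theorem says that under local alternatives the resulting critical value has no first-order bias. Its proof rests on a long Hadamard differentiability argument and treats a variant of the algorithm that needs two independent datasets. We give a short proof based on monotonicity. The random rank transform is trapped between non-random maps from a finite list, and each of these is handled by the mean value theorem and Chebyshev's inequality. The proof uses weaker assumptions, also covers the original one-sample algorithm, and supplies a central limit theorem that the earlier argument needs but omits. We also give a short proof of pointwise and uniform validity, for any continuous null distribution and aggregation function.

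## 1 Introduction

A test that splits the data at random can give a different answer each time it is run. Aggregating several runs reduces this variability, but the null distribution of the aggregate depends on the unknown copula of the runs. Guo and Shah (2023), henceforth GS, estimate the copula by subsampling and use ranks to impose the known null margins. They show that the resulting test has the correct asymptotic level (GS, Theorem 1). Their main theorem on power (GS, Theorem 4, stated in full as Theorem D.1) shows that its critical value is unbiased to first order for that of an oracle, even under local alternatives.

The difficulty in the latter result is that ranking moves every coordinate of every subsampled vector by a random amount of exactly the order under study. A toy case shows what to expect.

**Example 1** (Maximum of two uniforms). Let $C_1,C_2$ be independent uniforms, let $q\in(0,1)$, and let $h$ be Lipschitz with $h(0)=h(1)=0$. For small $t$, the inequality $x+th(x)\le q$ holds up to a threshold $x=q-th(q)+o(t)$. Hence
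$$
\mathbb P\Big(\max_l\{C_l+th(C_l)\}\le q\Big)=q^2-2q\,h(q)\,t+o(t).
$$
The first-order change is linear in $h$. For the rank transform, $h$ is a centred empirical process, which suggests that there is no first-order bias. Moreover, the event on the left shrinks as $h$ increases. A random $h$ can therefore be handled by placing it between two non-random functions, even when it is computed from the same data.

### 1.1 Existing proofs and related literature

The only earlier proof we know is that of GS. They show that the distribution function of a monotone aggregate is Hadamard differentiable in the perturbation, uniformly over an interval of thresholds (their Lemmas D.1–D.3 and Propositions D.1–D.2). They then combine joint weak convergence of processes, the functional delta method and differentiability of the quantile map. We keep their formula for the derivative, their idea of perturbing one coordinate at a time, and their use of subsequences.

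One step of that proof is incomplete. Lemma D.5 of GS concludes that an average of dependent Brownian bridges has a symmetric law because each bridge does. Such a conclusion requires information about the joint law. For instance, the coupling in their Proposition B.1 gives two standard normals whose average exceeds $z=\Phi^{-1}(3/4)$ with probability $1/2$, but falls below $-z$ with probability $1/4$. Our Lemma B.2 provides the missing step.

Our other tools are classical. Studying a quantile through the distribution function at one moving point follows Ghosh (1971). Covering an estimated perturbation by finitely many balls with monotone envelopes follows van der Vaart and Wellner (2007, Theorem 2.3 and §3.3). Lemma B.2 combines the variance formula of Hoeffding (1948) with the conditional characteristic functions of martingale limit theory (Hall and Heyde, 1980). Peng et al. (2019) and Minsker (2022) use that formula for U-statistics of growing order.

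For iid vectors, related problems concern the empirical copula process (Segers, 2012) and monotone aggregates with empirical margins. For the latter, Mainik (2015) obtains rates of convergence and explains why a direct Donsker class argument fails.

### 1.2 Main contributions and organisation of the paper

We prove the main theorem of GS by studying one real random variable for each fixed $s$: the estimated distribution function at a point about $s\sqrt{m/n}$ from the oracle critical value. This removes the uniformity over thresholds, the functional delta method and the differentiation of quantiles. The only result about processes that we use is Donsker's theorem for iid uniforms.

The argument does not need the rank transform to be independent of the vectors it acts on. It therefore also proves the theorem for the algorithm used in practice, an extension that GS expected but did not prove. No result of GS is used in the proofs.

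Section 2 recalls the method, Section 3 states the theorems and Section 4 discusses their scope. Appendix A proves validity and Appendix B proves the main theorem.

## 2 Method

### 2.1 Setup

Let $X=(X_1,\dots,X_n)$ be iid from $P$, and let $\Omega$ be independent external randomness. From $(X,\Omega)$ we compute an exchangeable vector $T_n=(T_n^{(1)},\dots,T_n^{(L)})$ and its aggregate $S_n=S(T_n)$. As in GS (§2.1), $S:\mathbb R^L\to\mathbb R$ is symmetric and continuous.

Write $F_{n,P}$ and $G_{n,P}$ for the distribution functions of $T_n^{(1)}$ and $S_n$. For $P$ in the null family $\mathcal P_0$, the statistic $T_n^{(1)}$ has a known continuous limit distribution $F_0$. Set
$$
R(c):=S\big(F_0^{-1}(c_1),\dots,F_0^{-1}(c_L)\big),\qquad c\in(0,1)^L .
$$

**Notation.** We write $F^{-1}(p):=\inf\{x:F(x)\ge p\}$, and recall that $F^{-1}(F(T))=T$ almost surely whenever $T\sim F$. The identity on $[0,1]$ is $\mathrm{Id}$, and $\mu w:=\int w\,d\mu$.

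### 2.2 Rank-transformed subsampling

**Subsampling.** Fix $L$ and a positive integer $J$. Let $m\to\infty$ with $m/n\to0$, and put
$$
N:=\lfloor n/m\rfloor,\qquad B:=JN,\qquad t:=N^{-1/2}\sim\sqrt{m/n}.
$$
Cut each of $J$ independent uniform permutations of $\{1,\dots,n\}$ into $N$ consecutive $m$-tuples, discarding the remainder. List the tuples in order as $I_1,\dots,I_B$. The matrix $\hat{\mathbf H}$ has rows $\hat H_b:=T_m(X_{I_b};\Omega_b)$, where the $\Omega_b$ are fresh iid randomness.

The $N$ rows from one permutation are iid. Averaging over the permutations with Minkowski's inequality gives, for any non-random function $\phi$,
$$
\operatorname{var}\Big(\frac1B\sum_b\phi(\hat H_b)\Big)\le t^2\,\mathbb E\,\phi(\hat H_1)^2. \tag{1}
$$

**Rank transform.** Let $\mathbb F_{\hat{\mathbf H}}$ be the empirical distribution function of all $BL$ entries. The *one-sample version* (GS, Algorithm 2) and the *two-sample version* (GS, Appendix D.2) use, respectively, the normalised ranks
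$$
V_{b,l}:=\mathbb F_{\hat{\mathbf H}}(\hat H_{b,l})-\frac1{2BL}
\qquad\text{and}\qquad
V_{b,l}:=\frac{BL\,\mathbb F_{\hat{\mathbf H}}(\hat H'_{b,l})+1/2}{BL+1}. \tag{2}
$$
Here $\hat H_b':=T_m(X'_{I_b};\Omega_b')$ is computed from an independent copy $X'$ of the data. In either version, $\tilde G_n$ is the empirical distribution function of $R(V_1),\dots,R(V_B)$. The test rejects when $S_n$ exceeds
$$
\tilde q_n:=\tilde G_n^{-1}(1-\alpha),\qquad \alpha\in(0,1).
$$

## 3 Theory

### 3.1 Behaviour under the null

**Theorem 1** (Validity). *Let $G_P$, $P\in\mathcal P_0$, be distribution functions whose densities have a common bound. Suppose that for every $x$,*
$$
\sup_{P\in\mathcal P_0}|F_{n,P}(x)-F_0(x)|\to0,\qquad \sup_{P\in\mathcal P_0}|G_{n,P}(x)-G_P(x)|\to0 .
$$
*Then the one-sample version satisfies $\sup_{P\in\mathcal P_0}|\mathbb P_P(S_n>\tilde q_n)-\alpha|\to0$.*

Taking $\mathcal P_0=\{P\}$ gives pointwise validity. This contains both parts of Theorem 1 of GS, which additionally takes $S$ to be Lipschitz and $F_0$ to be uniform or normal.

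### 3.2 Power

Now let the data come from a sequence $P_n$, and let $S$ be non-decreasing in each coordinate. Let $\mu_n$ be the law of
$$
\big(F_{m,P_n}(T_m^{(1)}),\dots,F_{m,P_n}(T_m^{(L)})\big)
$$
under $P_n$. Let $C$ be an exchangeable vector with $\mathrm{unif}(0,1)$ margins and an absolutely continuous law $\mu$. Write $G$ for the distribution function of $R(C)$, and put $q:=G^{-1}(1-\alpha)$.

In GS, $C$ is the copula of the limit of $T_n$ under some $P_0\in\mathcal P_0$. By continuous mapping, $G$ is then the null limit $G_{P_0}$ of $S_n$, and $q$ is the oracle critical value.

Let $f(x\mid y)$ be the conditional density of $C_1$ given $C_{-1}:=(C_2,\dots,C_L)=y$. Define the threshold
$$
\rho(y;r):=\sup\{x\in(0,1):R(x,y)\le r\},\qquad \sup\emptyset:=0 .
$$
Let $\Gamma_\delta(y)$ consist of those $x\in[0,1]$ that are within $\delta$ of $\rho(y';r)$ for some $y',r$ with $\|y'-y\|_\infty\le\delta$ and $|r-q|\le\delta$.

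**Assumption 1.** *There are $\delta>0$ and $K<\infty$ such that, for almost every $y$, the function $f(\cdot\mid y)$ is continuous on $[0,1]$ and at most $K$ on $\Gamma_\delta(y)$.*

**Theorem 2** (First-order behaviour). *Suppose that $\mathrm d_{\mathrm{TV}}(\mu_n,\mu)=o(\sqrt{m/n})$, that $G$ has a derivative $g>0$ at $q$, and that Assumption 1 holds. Then, for either version of the algorithm and every $M>0$,*
$$
\mathbb E\Big[-M\vee\sqrt{n/m}\,(\tilde q_n-q)\wedge M\Big]\to0. \tag{3}
$$
*If also $\|G_{n,P_n}-G_{\rm alt}\|_\infty=o(\sqrt{m/n})$ for a distribution function $G_{\rm alt}$ differentiable at $q$, then*
$$
\mathbb E\Big[-M\vee\sqrt{n/m}\,\big\{G_{n,P_n}(\tilde q_n)-G_{n,P_n}(q)\big\}\wedge M\Big]\to0. \tag{4}
$$

**Remark 1** (Comparison of assumptions). Theorem D.1 of GS asserts (3) and (4) for the two-sample version, with $G'$ positive and continuous near $q$, under their Assumptions D.3 and D.4. Assumption D.3 is the continuity in our Assumption 1. Assumption D.4 requires the functions $f(\cdot\mid y)$ to be equicontinuous on intervals that contain $\Gamma_\delta(y)$ for small $\delta$.

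This equicontinuity gives a common bound on $\Gamma_{\delta/2}(y)$. Otherwise there would be $x_k\in\Gamma_{\delta/2}(y_k)$ with $x_k\to x$ and $f(x_k\mid y_k)\to\infty$. Equicontinuity at $x$ would make $f(\cdot\mid y_k)$ diverge uniformly on a fixed interval, which is impossible for densities. Thus Theorem 2 contains their theorem.

**Remark 2.** Continuity of $S$ can be dropped here. A monotone $R$ is continuous at $c$ whenever its restriction to the line $c+\mathbb R(1,\dots,1)$ is, and hence almost everywhere by Fubini's theorem. Our proof needs no more. Since $F_0^{-1}$ is strictly increasing, $S$ is continuous at the corresponding points, so the identity $G=G_{P_0}$ also persists.

## 4 Discussion

The proof shows more than (3): every subsequence has a further subsequence along which $\sqrt{n/m}\,(\tilde q_n-q)$ has a centred, possibly degenerate, normal limit.

Two limitations are shared with GS. The numbers $L$ and $J$ are fixed. Also, (4) evaluates the power function at the estimated critical value, so it does not account for the dependence between $S_n$ and $\tilde q_n$.

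## References

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* 42, 1957–1961.

Guo, F. R. and Shah, R. D. (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739. Numbering refers to the version of September 2024.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Mainik, G. (2015). Risk aggregation with empirical margins: Latin hypercubes, empirical copulas, and convergence of sum distributions. arXiv:1508.02749.

Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

Peng, W., Coleman, T. and Mentch, L. (2019). Asymptotic distributions and rates of convergence for random forests via generalized U-statistics. arXiv:1905.10651.

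Politis, D. N., Romano, J. P. and Wolf, M. (1999). *Subsampling*. Springer.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* 18, 764–782.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. *IMS Lecture Notes Monogr. Ser.* 55, 234–252.

## Appendix A. Proof of validity

We add one observation to the usual consistency argument for subsampling (Politis et al., 1999, Chapter 2): the rank transform barely moves a randomly chosen row.

*Proof of Theorem 1.* Take any sequence $P_n\in\mathcal P_0$. It suffices to show that every subsequence has a further subsequence along which the rejection probability tends to $\alpha$.

Each coordinate of $T_n$ converges in law to $F_0$, so $S_n$ is tight. Pass to a subsequence with $S_n\to_d G_*$. Then $G_{P_n}\to G_*$ at continuity points. The $G_{P_n}$ share a Lipschitz constant, so $G_*$ is continuous. Consequently $G_{m,P_n}\to G_*$ and $F_{m,P_n}\to F_0$ everywhere.

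Let $\hat G_n$ be the empirical distribution function of the $S(\hat H_b)$. By (1), $\hat G_n(x)\to_p G_*(x)$ and $\mathbb F_{\hat{\mathbf H}}(x)\to_p F_0(x)$. The latter convergence is uniform in $x$, by monotonicity and the continuity of $F_0$.

Choose $b$ uniformly from $\{1,\dots,B\}$, independently of everything else. For each $l$ we have $(\hat H_{b,l},V_{b,l})\to_d(T,F_0(T))$, where $T\sim F_0$. At this limit, the map $(x,v)\mapsto F_0^{-1}(v)-x$ is almost surely continuous and zero. Hence $F_0^{-1}(V_{b,l})-\hat H_{b,l}\to_p0$. Tightness and the continuity of $S$ give $R(V_b)-S(\hat H_b)\to_p0$. Since $S(\hat H_b)$ has the continuous limit law $G_*$,
$$
\mathbb E|\tilde G_n(x)-\hat G_n(x)|\le\mathbb P\big(\mathbb I\{R(V_b)\le x\}\ne\mathbb I\{S(\hat H_b)\le x\}\big)\to0 .
$$

Thus $\tilde G_n(x)\to_p G_*(x)$. For small $\varepsilon>0$, choose $x_\pm$ with $G_*(x_\pm)=1-\alpha\pm\varepsilon$. With probability tending to one, $x_-<\tilde q_n\le x_+$. Every limit point of $\mathbb P(S_n>\tilde q_n)$ is therefore within $\varepsilon$ of $\alpha$. ∎

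## Appendix B. First-order power analysis

Lemma B.1 extends the calculation in Example 1 to general $R$ and $C$. Proposition B.1 transfers it to the rank transform by monotonicity, leaving a centred sum of bounded terms. Lemma B.2 shows that such a sum is asymptotically normal.

**Notation.** Let $\mathrm{Lip}_0$ be the set of Lipschitz functions on $[0,1]$ that vanish at both endpoints. For $\psi:[0,1]\to(0,1)$, put
$$
A(\psi,r):=\{u\in[0,1]^L:R(\psi(u_1),\dots,\psi(u_L))\le r\},\qquad A:=\{c\in(0,1)^L:R(c)\le q\}.
$$
Define a measure $\nu$ on $[0,1]$, of mass at most $LK$, by
$$
\int h\,d\nu:=L\,\mathbb E\big[h(\rho(C_{-1};q))\,f(\rho(C_{-1};q)\mid C_{-1})\big].
$$
As $G$ is continuous at $q$, we have $G(q)=1-\alpha$ and $\mu(R=q)=0$.

### B.1 Non-random coordinatewise perturbations

**Lemma B.1.** *Let $h\in\mathrm{Lip}_0$, $\varepsilon>0$ and $r_n\to q$. Let $\psi_n:[0,1]\to(0,1)$ be non-random maps that, for large $n$, are non-decreasing and satisfy $\|\psi_n-\mathrm{Id}-th\|_\infty\le\varepsilon t$. Then $A_n:=A(\psi_n,r_n)$ satisfies $\mu(A_n\triangle A)\to0$ and*
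$$
\limsup_n\Big|\frac{\mu(A_n)-G(r_n)}{t}+\int h\,d\nu\Big|\le LK\varepsilon .
$$

*Proof.* The function $F_0^{-1}$ has at most countably many discontinuities. So for $\mu$-almost every $c$, the function $R$ is continuous at $c$ and $R(c)\neq q$. At such a point,
$$
\mathbb I\{R(c_n)\le r_n\}\to\mathbb I\{R(c)\le q\}\quad\text{whenever }c_n\to c. \tag{5}
$$
Dominated convergence gives the first claim.

Apply $\psi_n$ to one coordinate at a time. By symmetry, this writes $\mu(A_n)-G(r_n)$ as a sum of $L$ terms of the form $\mathbb E\Delta_n(C_{-1})$, where
$$
\Delta_n(y):=\int_0^1\big[\mathbb I\{R(\psi_n(x),y_n)\le r_n\}-\mathbb I\{R(x,y_n)\le r_n\}\big]f(x\mid y)\,dx
$$
and $y_n$ is $y$ with $\psi_n$ applied to a fixed subset of its coordinates.

Both indicators are non-increasing in $x$. The second drops to zero at $x_n:=\rho(y_n;r_n)$, and the first at some $z_n\in[0,1]$. We have $\psi_n(x)\le x_n$ for $x<z_n$ and $\psi_n(x)\ge x_n$ for $x>z_n$. Letting $x\to z_n$ from each side gives
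$$
|z_n+th(z_n)-x_n|\le\varepsilon t .
$$
If $z_n$ is an endpoint, the inequality from the missing side holds because $h(z_n)=0$.

By the mean value theorem, $\Delta_n(y)=(z_n-x_n)f(\xi_n\mid y)$ for some $\xi_n$ between $x_n$ and $z_n$. Both $y_n-y$ and $z_n-x_n$ are $O(t)$ uniformly in $y$. So for all $n$ beyond an index that does not depend on $y$, we have $\xi_n\in\Gamma_\delta(y)$ and
$$
\big|t^{-1}\Delta_n(y)+h(z_n)f(\xi_n\mid y)\big|\le K\varepsilon . \tag{6}
$$

Put $x_*:=\rho(y;q)$. By (5) and Fubini's theorem, for almost every value $y$ of $C_{-1}$,
$$
\int_0^{x_n}f(x\mid y)\,dx\to\int_0^{x_*}f(x\mid y)\,dx .
$$
If $(x_n)$ has a limit point $x\ne x_*$, the continuous density $f(\cdot\mid y)$ must therefore vanish between $x$ and $x_*$, endpoints included. Thus $h(\cdot)f(\cdot\mid y)$ has the same value at every limit point as at $x_*$, and
$$
h(z_n)f(\xi_n\mid y)\to h(x_*)f(x_*\mid y).
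$$
This convergence is bounded by $K\|h\|_\infty$. Take expectations in (6) and add the $L$ terms. ∎

### B.2 First-order behaviour of rank-transformed subsampling

Put $U_{b,l}:=F_{m,P_n}(\hat H_{b,l})$ and $U'_{b,l}:=F_{m,P_n}(\hat H'_{b,l})$, with $U':=U$ in the one-sample version. Every row has law $\mu_n$. Let $\mathbb P_n$ and $\mathbb P_n'$ be the empirical measures of the rows of $U$ and $U'$, and let $\mathbb F_n$ be the empirical distribution function of the entries of $U$.

Applying $F_{m,P_n}^{-1}$ almost surely recovers the original entries, so all comparisons between entries are preserved. With $\eta:=1/(2BL+2)\le t^2$, both versions of (2) therefore satisfy
$$
\eta\le V_{b,l}\le1-\eta,\qquad |V_{b,l}-\mathbb F_n(U'_{b,l})|\le t^2 . \tag{7}
$$

**Proposition B.1** (Linear expansion). *Let $w(u):=L^{-1}\sum_l\nu([u_l,1])$ and*
$$
Z_n:=t^{-1}\big\{(\mathbb P'_n-\mu_n)(A)-(\mathbb P_n-\mu_n)w\big\}.
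$$
*Then for every fixed $s\in\mathbb R$,*
$$
t^{-1}\{\tilde G_n(q+st)-(1-\alpha)\}=gs+Z_n+o_p(1).
$$

*Proof.* Fix $\varepsilon>0$, and set
$$
r_n:=q+st,\qquad \zeta_n:=gs+t^{-1}(\mathbb P_n'-\mu_n)(A),\qquad h_n:=t^{-1}(\mathbb F_n-\mathrm{Id}).
$$

**Non-random maps.** Take $h$, $\psi_n$ and $A_n$ as in Lemma B.1. By (1), the variance of $\mathbb P_n'(A_n)-\mathbb P_n'(A)$ is at most $t^2\mu_n(A_n\triangle A)=o(t^2)$. Chebyshev's inequality and the total variation assumption give
$$
\mathbb P_n'(A_n)=\mu(A_n)+(\mathbb P_n'-\mu_n)(A)+o_p(t).
$$
Since $G(r_n)=1-\alpha+gst+o(t)$, Lemma B.1 yields
$$
\Big|\frac{\mathbb P_n'(A_n)-(1-\alpha)}{t}-\zeta_n+\int h\,d\nu\Big|\le LK\varepsilon+o_p(1). \tag{8}
$$

**A finite list.** We claim that there is a finite set $\mathcal E\subset\mathrm{Lip}_0$ such that, for large $n$,
$$
\mathbb P\Big(\min_{h\in\mathcal E}\|h_n-h\|_\infty<\varepsilon\Big)\ge1-\varepsilon. \tag{9}
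$$
Let $\beta_N$ be the empirical process of $N$ iid uniforms. Donsker's theorem states that $\beta_N$ converges weakly in the supremum norm to a Brownian bridge (van der Vaart, 1998, Theorem 19.3). The bridge lies in the closure of $\mathrm{Lip}_0$, which is separable. By the portmanteau theorem, some finite union of open $\varepsilon/2$-balls centred in $\mathrm{Lip}_0$ contains $\beta_N$ with probability at least $1-\varepsilon/(JL)$ for large $N$.

Now $h_n$ is an average of $JL$ processes, one for each permutation and column. Each is distributed as $\beta_N\circ F+t^{-1}(F-\mathrm{Id})$, where the marginal distribution function $F$ of $\mu_n$ satisfies $\|F-\mathrm{Id}\|_\infty=o(t)$. For large $n$, each process is thus within $\varepsilon$ of one of the centres with probability at least $1-\varepsilon/(JL)$. A union bound gives (9), with $\mathcal E$ the set of averages of $JL$ centres.

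**The sandwich.** For each $h\in\mathcal E$, define
$$
\psi_n^\pm:=\eta\vee(\mathrm{Id}+th\pm2\varepsilon t)\wedge(1-\eta).
$$
For large $n$, the map $\mathrm{Id}+th$ is an increasing bijection of $[0,1]$ and $\eta\le t^2\le\varepsilon t$. So $\psi_n^\pm$ satisfy the conditions of Lemma B.1, and hence (8), with $2\varepsilon$ in place of $\varepsilon$.

On the event $\|h_n-h\|_\infty<\varepsilon$, (7) gives $\psi_n^-(U'_{b,l})\le V_{b,l}\le\psi_n^+(U'_{b,l})$ for all $b,l$. As $R$ is monotone,
$$
\mathbb P_n'\big(A(\psi_n^+,r_n)\big)\le\tilde G_n(r_n)\le\mathbb P_n'\big(A(\psi_n^-,r_n)\big).
$$
On the same event, $|\int(h_n-h)\,d\nu|\le LK\varepsilon$. Because $\mathcal E$ is finite, it follows that on the event in (9),
$$
\Big|\frac{\tilde G_n(r_n)-(1-\alpha)}{t}-\zeta_n+\int h_n\,d\nu\Big|\le3LK\varepsilon+o_p(1).
$$
As $\varepsilon$ is arbitrary, the left side is $o_p(1)$. Finally, $\int\mathbb F_n\,d\nu=\mathbb P_nw$ and $\int\mathrm{Id}\,d\nu=\mu w=\mu_nw+o(t)$. Hence $\zeta_n-\int h_n\,d\nu=gs+Z_n+o(1)$. ∎

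*Proof of Theorem 2.* We have $Z_n=(t/J)\sum_b(Y_b-\mathbb EY_b)$, where $Y_b:=\mathbb I_A(U_b')-w(U_b)$ is a uniformly bounded function of the $b$-th subsample and its external randomness. In the two-sample version, regard $(X_j,X_j')$ as one observation. By Lemma B.2, every subsequence has a further subsequence along which $Z_n\to_d Z\sim\mathcal N(0,\sigma^2)$ for some $\sigma\ge0$.

Since $\tilde q_n\le r$ if and only if $\tilde G_n(r)\ge1-\alpha$, Proposition B.1 gives, for $s\ne0$,
$$
\mathbb P\big(t^{-1}(\tilde q_n-q)\le s\big)=\mathbb P\big(-Z_n+o_p(1)\le gs\big)\to\mathbb P(-Z/g\le s).
$$
Thus $\sqrt{n/m}\,(\tilde q_n-q)\to_d-Z/g$ along this subsequence. Under the additional assumption,
$$
\sqrt{n/m}\,\{G_{n,P_n}(\tilde q_n)-G_{n,P_n}(q)\}=G_{\rm alt}'(q)\sqrt{n/m}\,(\tilde q_n-q)+o_p(1),
$$
which also has a centred normal limit. Truncation at $\pm M$ is bounded, continuous and odd, so the expectations in (3) and (4) tend to zero along the further subsequence. The first subsequence was arbitrary, so they tend to zero. ∎

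### B.3 An auxiliary central limit theorem

We use the following formula of Hoeffding (1948, §5). For a symmetric square-integrable kernel $\chi$ of order $m$, there are $v_1,\dots,v_m\ge0$, with $\sum_dv_d=\operatorname{var}\chi$ and $v_1=m\operatorname{var}\mathbb E[\chi\mid X_1]$, such that the U-statistic on $p\ge m$ iid observations has variance $\sum_dv_d\binom md/\binom pd$. Since $\binom md/\binom pd\le(m/p)^d$, for $p\ge km$ and $k\ge1$ its standard deviation is at most
$$
\|\chi\|_2/\sqrt k\quad\text{in general},\qquad \|\chi\|_2/k\quad\text{if }v_1=0. \tag{10}
$$
These bounds extend to complex kernels by taking real and imaginary parts. They also extend to asymmetric or randomised kernels, after averaging over orderings and over $\Omega$.

**Lemma B.2.** *Let the observations be iid from a law that may depend on $n$. Let $Y_b=\phi_n(X_{I_b};\Omega_b)$ satisfy $|Y_b|\le1$ and $\mathbb EY_b=0$. Then every subsequence has a further subsequence along which $t\sum_bY_b$ converges to a centred, possibly degenerate, normal law.*

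*Proof.* Separate the linear part by setting
$$
a(x):=\frac1m\sum_{j=1}^m\mathbb E[\phi_n(X_1,\dots,X_m;\Omega)\mid X_j=x],\qquad
\Lambda_b:=\sum_{j\in I_b}a(X_j),\qquad D_b:=Y_b-\Lambda_b .
$$
Then $|a|\le1$, $\mathbb Ea=0$, and the symmetrised kernel of $D_b$ has $v_1=0$. Also $\mathbb EY_b\Lambda_b=\mathbb E\Lambda_b^2=m\mathbb Ea^2$, so $m\mathbb Ea^2\le1$ and $\|D_b\|_2\le1$. Further, $\mathbb E\Lambda_b^4\le m\mathbb Ea^4+3(m\mathbb Ea^2)^2\le4$, so $\|D_b\|_4\le3$. Each permutation omits fewer than $m$ observations, and therefore
$$
t\sum_bY_b=W+t\sum_bD_b+O_p(t),\qquad W:=Jt\sum_{j=1}^na(X_j).
$$

Let $\mathcal F_b$ be generated by all the data and the first $b$ pairs $(I_1,\Omega_1),\dots,(I_b,\Omega_b)$. Suppose that $k$ tuples of the current permutation remain to be drawn, counting $I_b$. Given $\mathcal F_{b-1}$, the tuple $I_b$ is drawn uniformly from a pool of at least $km$ unused indices. This pool is independent of the data. Conditional expectations of functions of $(X_{I_b},\Omega_b)$ are therefore U-statistics to which (10) applies.

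Fix $\theta\in\mathbb R$, and put $e_b:=\exp(\mathrm i\theta tD_b)$ and $\gamma:=\mathbb Ee_1$. Write $e_b=1+\mathrm i\theta tD_b+\kappa_b$, where $|\kappa_b|\le\theta^2t^2D_b^2/2$. Applying the second bound in (10) to $D_b$ and the first to $\kappa_b$ gives
$$
\big\|\mathbb E[e_b\mid\mathcal F_{b-1}]-\gamma\big\|_2\le\frac{|\theta|t}{k}+\frac{5\theta^2t^2}{\sqrt k}.
$$
Each $k\in\{1,\dots,N\}$ occurs $J$ times, so these bounds sum to $O(t\log N)=o(1)$. The variable $W$ is $\mathcal F_0$-measurable, and all factors below have modulus at most one. Replacing $e_B,e_{B-1},\dots,e_1$ in turn by $\gamma$ therefore gives
$$
\mathbb E\big[e^{\mathrm i\theta W}e_1\cdots e_B\big]=\gamma^B\,\mathbb Ee^{\mathrm i\theta W}+o(1).
$$

The main term is the characteristic function of a sum of independent centred variables, namely $n$ copies of $Jt\,a(X_1)$ and $B$ copies of $tD_1$. Their variances sum to at most $2J^2+J$, and their fourth moments sum to $O(t^2)$. Pass to a subsequence along which the total variance converges. Lyapunov's central limit theorem, or Chebyshev's inequality if the limit is zero, completes the proof. ∎
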